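\documentclass[3p,10pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\newcommand{\myend}{\mbox{}\hfill{\footnotesize$\Box$}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mMp}{{\mathcal{M}'}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\Luk}{\text{\normalfont\L}}
\newcommand{\God}{\mathrm{G}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\Min}{\mathrm{MIN}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\leaf}{\mathit{leaf}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}

\journal{arXiv}

\begin{document}
\sloppy

\begin{frontmatter}

\title{Minimizing fuzzy Kripke models under several t-norms at once}
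\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smallest fuzzy Kripke model that preserves the local assertions of a given finite model depends on the t-norm. We study the problem of finding a smallest model that preserves them under every t-norm of a given class. The logic is fuzzy propositional dynamic logic or one of its usual restrictions, without converse, nominals, the universal program, or the Baaz projection. We prove that deciding whether such a model with at most $k$ states exists is NP-hard for every class of at least two continuous t-norms. For the class consisting of the product and {\L}ukasiewicz t-norms, the problem is complete for the existential theory of the reals, and all smallest reductions of a model with rational truth values may have to use an irrational value, of arbitrarily high algebraic degree. For the class of all continuous t-norms, rational values suffice and the problem is $\Sigma_2^p$-complete. The lower bounds hold for acyclic models with one action and two propositions. Such models can be minimized in polynomial time under the product t-norm alone or the {\L}ukasiewicz t-norm alone.
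\end{abstract}

\end{frontmatter}

%===============================================================================
\section{Introduction}

A fuzzy Kripke model over the unit interval assigns numbers to transitions and to propositions. It does not say how these numbers are to be combined. That is decided by a t-norm, and one stored model can be queried under the product semantics by one user and under the {\L}ukasiewicz semantics by another.

Minimization can destroy this flexibility. A transition that is redundant under one t-norm may be indispensable under another, so a model minimized for the first user may give wrong answers to the second. In this work, we ask for a smallest model that is correct for a whole class of t-norms, and we determine how hard it is to find one.

\subsection{Related work}

Fuzzy bisimulations over residuated lattices and their logical characterization are developed in~\cite{FBSML}. The closest results on minimization are the following.
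\begin{itemize}
\item Nguyen~\cite{Source} minimizes finite fuzzy Kripke models over a fixed linear and complete residuated lattice. For logics without the universal program, his Algorithm~1 returns a minimal reduction preserving local assertions, under hypotheses met by the product and {\L}ukasiewicz structures. Given the greatest fuzzy auto-bisimulation, it takes time $O(mn)$ for $n$ states and $m$ transitions. Its output uses only states and truth values of the input.
\item For the G\"odel semantics, the corresponding problems were solved in the language of description logics in~\cite{NN19,Approx}.
\item For logics with the Baaz projection, a minimal reduction is obtained from the greatest crisp auto-bisimulation, whatever the t-norm is~\cite{Crisp}. This reduction remains correct for all t-norms when the Baaz projection is removed, but it is then no longer minimal in general.
\end{itemize}

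State minimization is known to be NP-hard for deterministic lattice automata~\cite{HK15} and for probabilistic automata~\cite{KW14}. Optimal solutions that must be irrational occur in nonnegative matrix factorization~\cite{NMF} and in the art gallery problem~\cite{AAM}. Our Corollary~\ref{cor: irrational} is modeled on \cite[Theorem~2]{AAM}. On the logical side, a language that contains both the product and the {\L}ukasiewicz connectives can express real arithmetic~\cite{EGM}, and propositional validity under all continuous t-norms is coNP-complete~\cite{BHMV}. In our setting, no formula mixes two t-norms. They interact only through the bound on the number of states.

\subsection{Motivation}

Examples~4.2 and~4.3 of~\cite{Source} run the minimization algorithm under the product and {\L}ukasiewicz semantics side by side. The two outputs differ in the first example and coincide in the second. This suggests a question that, as far as we know, has not been considered: \emph{how small can a single model be if it has to be correct under both semantics, or under all continuous t-norms?} The question arises whenever a model is reduced before its semantics has been chosen.

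One might expect to answer it by discarding exactly what is redundant under each of the t-norms. Our results show that no such procedure suffices. An optimal model may need new states that play different roles under different t-norms, and even new truth values.

\subsection{Our contributions}

For a class $\mT$ of continuous t-norms, let $\Min(\mT)$ be the following problem: given a finite fuzzy Kripke model with rational values and a number $k$, is there a model with at most $k$ states that has the same local assertions under every t-norm in~$\mT$? The logics are those of~\cite{Source} without converse, nominals, and the universal program. We prove the following.
\begin{itemize}
\item $\Min(\mT)$ is NP-hard whenever $\mT$ has at least two members (Theorem~\ref{thm: NP}).
\item If $\mT$ consists of the product and {\L}ukasiewicz t-norms, with or without the G\"odel t-norm, then $\Min(\mT)$ is $\ER$-complete (Theorem~\ref{thm: ER}). For these two classes and every real algebraic number $\theta$, there is a rational model all of whose minimal reductions contain a value that generates the field $\mathbb{Q}(\theta)$ (Corollary~\ref{cor: irrational}).
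\item If $\mT$ is the class of all continuous t-norms, then rational models have rational minimal reductions, equivalence of two rational models is coNP-complete, and $\Min(\mT)$ is $\Sigma_2^p$-complete. The two hardness results persist if the t-norm is known to lie within any fixed positive distance of the product (Theorem~\ref{thm: Sigma2}).
\end{itemize}
All lower bounds use acyclic models with one action, two propositions, and one named state. They are therefore independent of the question, raised in~\cite{Source}, of how fast the greatest fuzzy auto-bisimulation can be computed in the presence of cycles.

\subsection{The structure of this work}

Section~\ref{sec: prel} fixes the notation and states the problem. Section~\ref{sec: two} treats arbitrary classes of t-norms, Section~\ref{sec: PL} treats the product and {\L}ukasiewicz t-norms, and Section~\ref{sec: all} treats the class of all continuous t-norms. Section~\ref{sec: PL} can be read independently of Section~\ref{sec: two}. We conclude in Section~\ref{sec: conc}.

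%===============================================================================
\section{Preliminaries}\label{sec: prel}

\subsection{Continuous t-norms}

A \emph{t-norm} is a commutative, associative and monotone operation $\otimes$ on $[0,1]$ with unit~$1$. All t-norms in this work are continuous, and $\mC$ denotes the class of all of them. The residuum is determined by the condition that $a\otimes b\le c$ iff $a\le(b\Rightarrow c)$, and $a\Leftrightarrow b$ stands for $\min(a\Rightarrow b,\,b\Rightarrow a)$. Continuity gives $a\otimes(a\Rightarrow b)=b$ for $b\le a$. We write $\God$, $\Pi$ and $\Luk$ for the G\"odel, product and {\L}ukasiewicz t-norms, that is, for $\min(a,b)$, $ab$ and $\max(a+b-1,0)$.

A t-norm is \emph{strict} if it has the form $g^{-1}(g(a)+g(b))$ for a decreasing homeomorphism $g:[0,1]\to[0,\infty]$. Equivalently, it has the form $h^{-1}(h(a)h(b))$ for an increasing homeomorphism $h$ of $[0,1]$. A strict t-norm satisfies $a\otimes b<a$ whenever $a>0$ and $b<1$. Every continuous t-norm is a uniform limit of strict t-norms~\cite{NKW,KMP}.

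\subsection{Fuzzy Kripke models and fuzzy bisimulations}

We fix a signature with one action $\sigma$, two propositions $p$ and $q$, and one named state~$\tau$. A \emph{model} $\mM$ consists of a finite set $\Delta^\mM$ of states, a \emph{root} $\tau^\mM\in\Delta^\mM$, and functions $\sigma:\Delta^\mM\times\Delta^\mM\to[0,1]$ and $p,q:\Delta^\mM\to[0,1]$. It is \emph{rational} if all values of these functions are rational; such values are written in binary. The \emph{label} of a state $x$ is $(p(x),q(x))$. If $\sigma(x,y)=a>0$, then $\tr{a,y}$ is a \emph{transition} of $x$, of \emph{degree}~$a$. If $a=1$, we call $y$ a \emph{$1$-successor} of~$x$. The \emph{height} of $x$ is the supremum of the lengths of the paths of transitions that start at~$x$.

Formulas are built from $p$, $q$ and constants $a\in[0,1]$ by the constructors $\varphi\land\psi$, $a\to\varphi$, $\varphi\to a$ and $\tr{\sigma}\varphi$. Under a t-norm $\otimes$, the connectives are interpreted by $\min$ and $\Rightarrow$, and $(\tr{\sigma}\varphi)(x)=\max_y\sigma(x,y)\otimes\varphi(y)$. Any of the further constructors of fuzzy propositional dynamic logic admitted in~\cite{Source} may be added. In the notation of that paper, we allow every $\Phi\subseteq\{\cup,\circ,*,\lor,\Box\}$. Two models are \emph{$\otimes$-equivalent} if they have the same local assertions under~$\otimes$, that is, if every formula has the same value at their roots.

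A \emph{fuzzy bisimulation} between $\mM$ and $\mMp$ under $\otimes$ is a function $Z:\Delta^\mM\times\Delta^\mMp\to[0,1]$ such that, for $r\in\{p,q\}$ and all values of the free variables,
\begin{align}
& Z(x,x')\otimes r(x)\le r(x')\quad\text{and}\quad Z(x,x')\otimes r(x')\le r(x), \label{eq: B1}\\
& \exists y'\ \big(Z(x,x')\otimes\sigma(x,y)\le\sigma(x',y')\otimes Z(y,y')\big), \label{eq: B2}\\
& \exists y\ \big(Z(x,x')\otimes\sigma(x',y')\le\sigma(x,y)\otimes Z(y,y')\big). \label{eq: B3}
\end{align}

\begin{theorem}[{\cite[Proposition~2.3, Theorems~2.8 and~2.9]{Source}; see also~\cite{FBSML}}]\label{thm: HM}
Fix a continuous t-norm~$\otimes$. Identity relations are fuzzy bisimulations, and fuzzy bisimulations are closed under converse, sup-$\otimes$ composition, and suprema. Models $\mM$ and $\mMp$ are $\otimes$-equivalent iff $Z(\tau^\mM,\tau^\mMp)=1$ for some fuzzy bisimulation $Z$ between them.
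\end{theorem}

For states $x$ and $x'$ of two models, possibly the same, let $E_\otimes(x,x')$ be the value at $(x,x')$ of the greatest fuzzy bisimulation between these models. By Theorem~\ref{thm: HM}, $E_\otimes$ is reflexive and symmetric, and $E_\otimes(x,y)\otimes E_\otimes(y,z)\le E_\otimes(x,z)$. We write $x\equiv_\otimes x'$, and call the states \emph{$\otimes$-equivalent}, if $E_\otimes(x,x')=1$. An isomorphism between the parts reachable from two states is a fuzzy bisimulation. Hence we may use one name for states that are defined identically in different models.

A transition $\tr{a,y}$ is \emph{dominated} by a transition $\tr{a',y'}$ under $\otimes$ if $a\le a'\otimes E_\otimes(y,y')$. This is the redundancy test of \cite[Algorithm~1]{Source}. Domination is reflexive and transitive. The argument for the last part of the next lemma comes from the proof of \cite[Lemma~4.6]{Source}.

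\begin{lemma}\label{lem: local}
Let $x$ and $x'$ be states and let $e\in[0,1]$.
\begin{enumerate}[(a)]
\item $e\le E_\otimes(x,x')$ iff $e\le(r(x)\Leftrightarrow r(x'))$ for $r\in\{p,q\}$ and, for every transition $\tr{a,y}$ of either state with $e\otimes a>0$, the other state has a transition $\tr{a',y'}$, called an \emph{answer}, with $e\otimes a\le a'\otimes E_\otimes(y,y')$.
\item $x\equiv_\otimes x'$ iff their labels agree and every transition of either state is dominated by a transition of the other.
\item If $x\equiv_\otimes x'$, then every $1$-successor of $x$ is $\otimes$-equivalent to a $1$-successor of~$x'$.
\item Suppose that $\otimes$ is strict, $x\equiv_\otimes x'$, and $\tr{a,y}$ is a transition of $x$ that no other transition of $x$ dominates. Then $x'$ has a transition $\tr{a,y'}$ with $y\equiv_\otimes y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions in (a) are necessary by \eqref{eq: B1}--\eqref{eq: B3} and monotonicity. If they hold, then replacing the value at $(x,x')$ by $\max(e,E_\otimes(x,x'))$ in the greatest fuzzy bisimulation gives a fuzzy bisimulation, so they are sufficient. Part~(b) is the case $e=1$. Part~(c) follows because $a\otimes b=1$ only if $a=b=1$.

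For (d), choose a transition $\tr{a',y'}$ of $x'$ that dominates $\tr{a,y}$, and a transition of $x$ that dominates $\tr{a',y'}$. By transitivity, the latter is $\tr{a,y}$. With $e=E_\otimes(y,y')$, we obtain $a\le a'\otimes e$ and $a'\le a\otimes e$. Hence $a=a'$, and $e=1$ by strictness.
\myend
\end{proof}

\subsection{Reductions for a class of t-norms}

\begin{definition}
Let $\mT\subseteq\mC$. A \emph{$\mT$-reduction} of a model $\mM$ is a model that is $\otimes$-equivalent to $\mM$ for every $\otimes\in\mT$. It is \emph{minimal} if no $\mT$-reduction of $\mM$ has fewer states. The problem $\Min(\mT)$ asks, given a rational model $\mM$ and an integer $k\ge1$, whether $\mM$ has a $\mT$-reduction with at most $k$ states. The reduction is not required to be rational.
\end{definition}

Let $\leaf(a)$ denote a state with label $(a,0)$ and no transitions. By Lemma~\ref{lem: local}(a), $E_\otimes(\leaf(a),\leaf(b))=(a\Leftrightarrow b)$.

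\begin{example}\label{ex: basic}
Consider a root with the transitions $\tr{1,\leaf(\frac12)}$ and $\tr{\frac12,\leaf(\frac18)}$. The second is dominated by the first under~$\Luk$, because $\frac12\le\frac58$, but not under~$\Pi$, because $\frac12>\frac14$. For a root with the transitions $\tr{\frac12,\leaf(1)}$ and $\tr{\frac18,\leaf(\frac12)}$, the second is dominated under $\Pi$ but not under~$\Luk$. Thus neither semantics can safely be used to minimize for the other.
\myend
\end{example}

\begin{remark}
On an acyclic rational model, Lemma~\ref{lem: local}(a) determines $E_\Pi$ and $E_\Luk$ by recursion on height. Each value is a product or a signed sum of linearly many input values, their inverses, and ones. Hence the recursion takes polynomial time. By \cite[Theorem~4.7 and Proposition~4.8]{Source}, $\Min(\{\Pi\})$ and $\Min(\{\Luk\})$ are therefore solvable in polynomial time on acyclic models.
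\end{remark}

The class $\ER$ consists of the problems that reduce in polynomial time to deciding existential sentences over the ordered field of reals. It lies between NP and PSPACE (see~\cite{SCM}).

%===============================================================================
\section{Minimizing fuzzy Kripke models under two or more t-norms}\label{sec: two}

We first turn Example~\ref{ex: basic} into a device that hides a bit of information from some t-norms and shows it to others.

A \emph{switch} $j$ consists of two states $\off_j$ and $\on_j$ with the same label. All transitions of $\off_j$ lead to leaves. The state $\on_j$ has the same transitions and one \emph{extra transition} to a further leaf. The switch is \emph{visible} under $\otimes$ if no transition of $\off_j$ dominates the extra transition. By Lemma~\ref{lem: local}(b), this means that $\off_j\not\equiv_\otimes\on_j$.

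Let $J$ be a finite set of switches, and let $V(\otimes)\subseteq J$ consist of those visible under~$\otimes$. The \emph{base} $B_J$ consists of the states of the switches and the leaves they use, with one leaf for each value. For $X,Y\subseteq J$, we introduce two sorts of states, all of whose transitions have degree~$1$:
\begin{itemize}
\item the \emph{set state} $[X]$, whose successors are $\on_j$ for $j\in X$ and $\off_j$ for $j\in J\setminus X$;
\item the \emph{pair state} $[X,Y]$, whose successors are $[X]$ and $[Y]$.
\end{itemize}
The \emph{model generated by} a collection of set states or pair states consists of $B_J$, the states of the collection, their successors, and a root. The root has transitions of degree $1$ to all states of $B_J$ and of the collection. All states other than leaves have $p=0$. We fix distinct positive rational values of $q$ for roots, for set states, for pair states, and for each switch. By Lemma~\ref{lem: local}(b,c),
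\begin{equation}\label{eq: sets}
[X]\equiv_\otimes[Y]\quad\text{iff}\quad X\cap V(\otimes)=Y\cap V(\otimes).
\end{equation}
For the same reason, two generated models are $\otimes$-equivalent iff their collections represent the same $\equiv_\otimes$-classes.

\begin{lemma}\label{lem: base}
Suppose that every switch of $J$ is visible under some t-norm of~$\mT$. Then every $\mT$-reduction of a generated model has at least $|B_J|$ states whose labels occur in~$B_J$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem: local}(c), the label of each leaf occurs in the reduction. The same lemma, applied to a t-norm under which $j$ is visible, gives two distinct states with the label of~$j$.
\myend
\end{proof}

\begin{theorem}\label{thm: NP}
If $\mT\subseteq\mC$ has at least two members, then $\Min(\mT)$ is NP-hard, even for acyclic models.
\end{theorem}

\begin{proof}
By continuity, there are $\otimes_1,\otimes_2\in\mT$ and rationals $a,b,c\in(0,1)$ with $a\otimes_1b<c<a\otimes_2b$. In particular, $c<\min(a,b)$. We reduce from $3$-colorability~\cite{GJ}. Let $(N,F)$ be a graph with $N\cap\{1,2,3\}=\emptyset$. We may assume that it is connected and contains a triangle, since we can add a triangle and join the components by bridges.

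Let $J=N\cup\{1,2,3\}$. For $v\in N$, the only transition of $\off_v$ is $\tr{1,\leaf(a)}$, and the extra transition is $\tr{b,\leaf(c)}$. The latter is dominated iff $b\le(a\Rightarrow c)$, that is, iff $a\otimes b\le c$. For $i\in\{1,2,3\}$, the only transition of $\off_i$ is $\tr{a,\leaf(1)}$, and the extra transition is $\tr{c,\leaf(b)}$. The latter is dominated iff $c\le a\otimes b$. Hence $V(\otimes)$ is always one of $N$, $\{1,2,3\}$ and $\emptyset$. Moreover, $V(\otimes_1)=\{1,2,3\}$ and $V(\otimes_2)=N$.

Let $\mM$ be generated by the states $[\{u\},\{v\}]$ for $uv\in F$ and $[\{i\},\{j\}]$ for $1\le i<j\le3$. Put
\[ k=1+|B_J|+(|N|+1)+(|F|+1). \]

Suppose that $f$ is a $3$-coloring. Put $X_v=\{v,f(v)\}$, and let $\mMp$ be generated by $[\emptyset,\emptyset]$ and the states $[X_u,X_v]$ for $uv\in F$. It has $k$ states. We check with~\eqref{eq: sets} that it is $\otimes$-equivalent to $\mM$ for every~$\otimes$.
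\begin{itemize}
\item If $V(\otimes)=N$, then $[X_u,X_v]\equiv_\otimes[\{u\},\{v\}]$ and $[\emptyset,\emptyset]\equiv_\otimes[\{i\},\{j\}]$.
\item If $V(\otimes)=\{1,2,3\}$, then $[X_u,X_v]\equiv_\otimes[\{f(u)\},\{f(v)\}]$ and $[\emptyset,\emptyset]\equiv_\otimes[\{u\},\{v\}]$. All three pairs of colors occur on the triangle.
\item If $V(\otimes)=\emptyset$, then all pair states are equivalent.
\end{itemize}

Conversely, let $\mMp$ be a $\mT$-reduction of $\mM$ with at most $k$ states. We use Lemma~\ref{lem: local}(c) repeatedly. The root of $\mMp$ has $1$-successors $y_{uv}\equiv_{\otimes_2}[\{u\},\{v\}]$ for $uv\in F$ and $y_0\equiv_{\otimes_2}[\emptyset,\emptyset]$. There are also states $z_v\equiv_{\otimes_2}[\{v\}]$ for $v\in N$ and $z_0\equiv_{\otimes_2}[\emptyset]$. All these states are distinct. By Lemma~\ref{lem: base} and the choice of $k$, no other state has the label of a pair state or a set state. Hence the $1$-successors of $y_{uv}$ are exactly $z_u$ and $z_v$, and the only $1$-successor of $y_0$ is~$z_0$.

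Under $\otimes_1$, each of $y_0$ and the $y_{uv}$ is equivalent either to $[\emptyset,\emptyset]$ or to some $[\{i\},\{j\}]$ with $1\le i<j\le3$. Call it \emph{colored} in the latter case. At least one of them is colored. It is not $y_0$, which has only one $1$-successor. If two edges share a vertex $v$ and the state of one is colored, then so is the state of the other, because $z_v$ cannot be $\otimes_1$-equivalent both to $[\emptyset]$ and to some $[\{i\}]$. By connectedness, all $y_{uv}$ are colored. Assigning to $v$ the color $i$ with $z_v\equiv_{\otimes_1}[\{i\}]$ therefore gives a $3$-coloring.
\myend
\end{proof}

%===============================================================================
\section{Minimizing fuzzy Kripke models under the product and {\L}ukasiewicz t-norms}\label{sec: PL}

We shall force a reduction to contain a path that is close to one prescribed path under $\Luk$ and close to another under~$\Pi$. The first requirement concerns a signed sum of the degrees along the path, and the second concerns a product. The input model has a separate path for each pair of requirements. A small reduction must meet all of them with one path, and so must solve a system of inequalities.

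\subsection{Mixed systems of inequalities}

A \emph{bounded system} has real variables $t_1,\ldots,t_r$, a non-empty range $[c_i,c_i']$ with rational endpoints for each $t_i$, and equations of the forms $t_i+t_j=t_k$ and $t_it_j=t_k$. Solvability of bounded systems is $\ER$-hard. Indeed, by \cite[Theorem~7]{AAM}, it is $\ER$-hard to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[\frac12,2]$.

For $s\in\{-1,1\}^n$ and $\xi\in(-1,\infty)^n$, put
\[ A_s(\xi)=\sum_{i=1}^n s_i\xi_i,\qquad P_s(\xi)=\prod_{i=1}^n(1+\xi_i)^{s_i}. \]
A \emph{mixed system} with $n\ge2$ variables and $m\ge1$ constraints has the parameters
\[ \kappa=2^{-n},\qquad \delta=\frac{\kappa}{100m},\qquad \rho=\frac{\delta}{n}. \]
Each constraint is a triple $(s,\gamma,s')$, where $s,s'\in\{-1,1\}^n$ and $\gamma$ is a rational with $|\gamma|\le\rho$. A point $\xi\in(-1,\infty)^n$ satisfies it if
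\begin{equation}\label{eq: mixed}
A_s(\xi)-\gamma\le\kappa\,(P_{s'}(\xi)-1).
\end{equation}
We call $\xi$ \emph{small} if $|\xi_i|\le\rho/2$ for all~$i$.

\begin{lemma}\label{lem: mixed}
From a bounded system, one can compute in polynomial time a mixed system, a rational $\varepsilon>0$, and for each constraint a small rational point satisfying that constraint, such that:
\begin{enumerate}[(a)]
\item if the bounded system is solvable, then the mixed system has a small solution;
\item if $\xi$ is any solution of the mixed system, then the bounded system has a solution with $t_1=\xi_1/\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
A variable can be copied by adding to it a variable with range $[0,0]$. So we may assume that the three variables of each equation are distinct. Let $B\ge1$ be a rational bound on the absolute values of the endpoints of the ranges. The numbers $n$ and $m$ produced below do not depend on~$\varepsilon$, so we may put $\varepsilon=\rho/(6B)$.

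Introduce variables $\zeta_1,\ldots,\zeta_r,\zeta_{r+1}$ with the range conditions $\varepsilon c_i\le\zeta_i\le\varepsilon c'_i$ for $i\le r$ and $\varepsilon\le\zeta_{r+1}\le\varepsilon$. Replace $t_i+t_j=t_k$ by $\zeta_i+\zeta_j=\zeta_k$. Replace $t_it_j=t_k$ by the following equations, with two fresh variables $\zeta'$ and~$\zeta''$:
\[ (1+\zeta_i)(1+\zeta_j)=1+\zeta',\qquad (1+\zeta_{r+1})(1+\zeta_k)=1+\zeta'',\qquad \zeta'-\zeta_i-\zeta_j=\zeta''-\zeta_{r+1}-\zeta_k. \]
They express $\zeta_i\zeta_j=\varepsilon\zeta_k$. Thus the solutions of the two systems correspond via $\zeta_i=\varepsilon t_i$. All coordinates of a solution $\zeta$ have absolute value at most $2(\rho/6)+(\rho/6)^2\le\rho/2$. Number all the variables as $\zeta_1,\ldots,\zeta_h$. The new system is a conjunction of inequalities
\[ \textstyle\sum_i e_i\zeta_i\le\gamma_0\qquad\text{and}\qquad\prod_i(1+\zeta_i)^{e_i}\ge1, \]
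where $e\in\{-1,0,1\}^h$, $|\gamma_0|\le\rho/6$, and $\gamma_0\ne0$ only in range conditions.

Next we remove the zero coefficients. Let $n=2h$, and call $\xi$ the \emph{double} of $\zeta$ if $\xi_{2i-1}=\xi_{2i}=\zeta_i$ for all~$i$. Let $s(e)\in\{-1,1\}^n$ arise from $e$ by replacing $1$, $-1$ and $0$ with $(1,1)$, $(-1,-1)$ and $(1,-1)$, respectively. For doubles, the two kinds of inequalities become $A_{s(e)}\le2\gamma_0$ and $P_{s(e)}\ge1$. Let $\nu=s(0,\ldots,0)$, and let $\nu^i$ be $\nu$ with its $i$th pair negated. We add the inequalities $A_s\le0$ for all $s\in\{\pm\nu,\pm\nu^1,\ldots,\pm\nu^h\}$. They hold exactly for doubles, since $A_\nu-A_{\nu^i}=2(\xi_{2i-1}-\xi_{2i})$.

Finally, replace each inequality $A_s\le\gamma$ by the two constraints $(s,\gamma,\nu)$ and $(s,\gamma,-\nu)$, and each inequality $P_s\ge1$ by the constraint $(\nu,0,s)$. As $P_\nu P_{-\nu}=1$, one of $P_\nu$ and $P_{-\nu}$ is at most $1$, so the first two constraints imply $A_s\le\gamma$. Hence every solution of the mixed system is a double. On doubles, $A_\nu=0$ and $P_{\pm\nu}=1$, so each constraint is equivalent to the inequality it replaces. This proves (a) and~(b).

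A constraint with $\gamma=0$ is satisfied by $\xi=0$. Any other constraint comes from a range condition on some $\zeta_i$. It is satisfied by the double of the point that has $\zeta_i$ at an endpoint of its range and all other coordinates zero.
\myend
\end{proof}

\subsection{The model of a mixed system}

Fix a mixed system, and put $\eta=\rho/8$. Whenever an index $j\in\{1,\ldots,m\}$ is under consideration, $(s,\gamma,s')$ denotes the $j$th constraint. Put
\[ \beta_j=\frac{\kappa-n\rho-\gamma}{4},\qquad F_s(\xi)=\frac14\sum_{i=1}^n(\rho+s_i\xi_i). \]
Then $\kappa/5\le\beta_j\le\kappa/4$, and $0\le F_s(\xi)\le\delta$ for small~$\xi$. The constraint~\eqref{eq: mixed} is equivalent to
\begin{equation}\label{eq: mixed2}
\beta_j+F_s(\xi)\le\tfrac14\kappa P_{s'}(\xi).
\end{equation}

Call $\Xi=(\xi^1,\ldots,\xi^m)$ \emph{admissible} if each $\xi^j$ is small and satisfies the $j$th constraint. The model $\mM(\Xi)$ is given in Table~\ref{tab: model}. There, $t$ ranges over the non-empty prefixes $(t_1,\ldots,t_i)$ of the sign vectors in the constraints, and $t^-=(t_1,\ldots,t_{i-1})$. The point $\xi$ ranges over the set $\{\xi^1,\ldots,\xi^m\}$, so equal points share one path. The symbols $v_{()}$, $w_{()}$ and $u^\xi_0$ all denote~$o$. We call the states other than the $u_i^\xi$ with $i\ge1$ \emph{fixed}, and denote their number by~$K$. It does not depend on~$\Xi$.

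\begin{table}[ht]
\centering
\caption{The model $\mM(\Xi)$.}\label{tab: model}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
State & Height & Label & Transitions\\
\hline
$o$ & $0$ & $(0,0)$ & none\\
$v_t$ & $i=|t|$ & $(0,\frac23)$ & $\tr{(1-t_i\rho)/4,\ v_{t^-}}$\\
$w_t$ & $i=|t|$ & $(\eta,1)$ & $\tr{2^{t_i}/4,\ w_{t^-}}$\\
$u^\xi_i$ ($1\le i\le n$) & $i$ & $(\eta,\frac23)$ & $\tr{(1+\xi_i)/4,\ u^\xi_{i-1}}$\\
$x_j$ & $n+1$ & $(0,\frac{j}{2m})$ & $\tr{\frac14,w_{s'}}$,\ \ $\tr{\beta_j+\delta,\ v_s}$\\
$y_j$ & $n+1$ & $(\eta,\frac{j}{2m})$ & $\tr{\frac14,w_{s'}}$,\ \ $\tr{\beta_j+F_s(\xi^j),\ u_n^{\xi^j}}$\\
root & $n+2$ & $(0,0)$ & $\tr{1,o}$ and all $\tr{1,v_t}$, $\tr{1,w_t}$, $\tr{1,x_j}$, $\tr{1-\delta,y_j}$\\
\hline
\end{tabular}
\end{table}

In the rest of this section, we write $E$ for $E_\Pi$ and $D$ for $1-E_\Luk$. The function $D$ is a pseudometric. By Lemma~\ref{lem: local}(a), for $d\in[0,1]$ we have $D(x,x')\le d$ iff the labels differ by at most $d$ in each coordinate and every transition $\tr{a,y}$ of either state with $a>d$ has an answer $\tr{a',y'}$ with
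\[ a-d\le a'-D(y,y'). \]
The same lemma and induction on the length of paths give
\begin{equation}\label{eq: support}
\text{if $E(x,x')>0$, then $x$ and $x'$ have the same height, and $p(x)>0$ iff $p(x')>0$.}
\end{equation}

\begin{lemma}\label{lem: upper}
Let $\Xi$ be admissible. In $\mM(\Xi)$, the first transition of $y_j$ dominates the second under $\Pi$ and under~$\God$, and $D(x_j,y_j)\le\delta$. Consequently, $\mM(\Xi')$ is a $\{\God,\Pi,\Luk\}$-reduction of $\mM(\Xi)$ for every admissible~$\Xi'$.
\end{lemma}

\begin{proof}
For small $\xi$ and $|t|=i$, we claim that
\[ D(u^\xi_i,v_t)\le\sum_{k\le i}\frac{\rho+t_k\xi_k}{4},\qquad E(u^\xi_i,w_t)\ge\prod_{k\le i}\frac{(1+\xi_k)^{t_k}}{2},\qquad E_\God(u_i^\xi,w_t)\ge\frac18. \]
This is clear for $i=0$. For the induction step, apply Lemma~\ref{lem: local}(a) with the following observations.
\begin{itemize}
\item The degrees of the transitions of $u_i^\xi$ and $v_t$ differ by $(\rho+t_i\xi_i)/4$. This is at least $\eta$, the difference between their labels.
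\item The ratio of the smaller to the larger of the degrees of the transitions of $u_i^\xi$ and $w_t$ is $(1+\xi_i)^{t_i}/2$. This is at most $\frac23$, the ratio of their values of~$q$. Their values of $p$ agree.
\item Both of the latter degrees are at least $\frac18$, and $(\frac23\Leftrightarrow1)=\frac23\ge\frac18$.
\end{itemize}

Take $i=n$ and $\xi=\xi^j$. Domination under $\Pi$ now follows from~\eqref{eq: mixed2}. Domination under $\God$ follows from $\beta_j+F_s(\xi)\le\kappa/4+\delta\le\frac18$. The labels of $x_j$ and $y_j$ differ by $\eta\le\delta$, and their first transitions coincide. The degrees of their second transitions differ by $\delta-F_s(\xi)$, and the targets are at distance at most $F_s(\xi)$. Hence $D(x_j,y_j)\le\delta$.

The states $o$, $v_t$, $w_t$ and $x_j$ are defined identically in $\mM(\Xi)$ and $\mM(\Xi')$. Under $\Pi$ and $\God$, the two versions of $y_j$ are equivalent by Lemma~\ref{lem: local}(b). Under~$\Luk$, both versions of $\tr{1-\delta,y_j}$ are dominated by $\tr{1,x_j}$. In each case the roots are equivalent, again by Lemma~\ref{lem: local}(b).
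\myend
\end{proof}

For the converse, we need a quantitative form of Lemma~\ref{lem: local}(d).

\begin{lemma}\label{lem: match}
Let $D(x,x')\le d$, and let $\tr{a,y}$ be a transition of $x$ with $a>2d$. Suppose that every other transition $\tr{a^*,y^*}$ of $x$ satisfies $a^*\le D(y,y^*)$. Then $x'$ has a transition $\tr{a',y'}$ with $|a-a'|+D(y,y')\le d$.
\end{lemma}

\begin{proof}
Take an answer $\tr{a',y'}$ to $\tr{a,y}$, so that $a-d\le a'-D(y,y')$. Then $a'>d$, so $x$ has a transition $\tr{a^*,y^*}$ with $a'-d\le a^*-D(y^*,y')$. Adding the two inequalities and using the triangle inequality gives $0<a-2d\le a^*-D(y,y^*)$. Thus $\tr{a^*,y^*}=\tr{a,y}$, and the two inequalities together are the assertion.
\myend
\end{proof}

The next lemma makes no assumption on the shape of the reduction or on its values.

\begin{lemma}\label{lem: lower}
Let $\Xi$ be admissible, and let $\mMp$ be a $\{\Pi,\Luk\}$-reduction of $\mM(\Xi)$. Then $\mMp$ has at least $K+n$ states. If it has exactly $K+n$ states, then the mixed system has a solution $\xi$ such that each $(1+\xi_i)/4$ is the degree of a transition of~$\mMp$.
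\end{lemma}

\begin{proof}
\emph{Step 1: the fixed states.} Distinct fixed states are not $\Pi$-equivalent. Indeed, they differ in height or in label, unless they are two states $v_t$ or two states $w_t$ of equal height. In that case the degrees along their unique paths differ somewhere, and Lemma~\ref{lem: local}(d) applies.

Under $\Pi$, no other transition of the root dominates $\tr{1-\delta,y_j}$. This is because $E(y_j,z)=0$ for every $1$-successor $z$ of the root, by~\eqref{eq: support}, and $E(y_j,y_k)<1$ for $k\ne j$. By Lemma~\ref{lem: local}(d), the root of $\mMp$ has a transition $\tr{1-\delta,y'_j}$ with $y'_j\equiv_\Pi y_j$. Together with Lemma~\ref{lem: local}(c), this gives $K$ distinct states of $\mMp$ that are $\Pi$-equivalent to the fixed states.

Call a state of $\mMp$ \emph{hybrid} if its height is between $1$ and $n$ and it has $p>0$ and $q<1$. No hybrid state is $\Pi$-equivalent to a fixed state.

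\emph{Step 2: the inequality imposed by $y_j$.} Fix~$j$. Under~$\Luk$, the transition $\tr{1-\delta,y'_j}$ is dominated by a transition $\tr{a,z}$ of the root of $\mM(\Xi)$, so $D(z,y'_j)\le a-1+\delta\le\delta$. Since $q(y'_j)=\frac{j}{2m}\le\frac12$ and $\delta<\min(\frac1{2m},\frac16)$, the state $z$ is $x_j$ or $y_j$. In the second case, $a=1-\delta$ and $D(y_j,y'_j)=0$. By Lemma~\ref{lem: upper}, we have $D(x_j,y'_j)\le\delta$ in both cases.

As $\beta_j+\delta>2\delta$ and $\frac14<\frac13\le D(v_s,w_{s'})$, Lemma~\ref{lem: match} gives a transition $\tr{c,z_n}$ of $y'_j$ with
\[ |\beta_j+\delta-c|+D(v_s,z_n)\le\delta. \]
Under $\Pi$, this transition is dominated by a transition of $y_j$, and hence, by Lemma~\ref{lem: upper}, by $\tr{\frac14,w_{s'}}$. Therefore
\begin{equation}\label{eq: key}
D(v_s,z_n)\le\delta\qquad\text{and}\qquad\beta_j+D(v_s,z_n)\le c\le\tfrac14E(w_{s'},z_n).
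\end{equation}

\emph{Step 3: a path of hybrid states.} Let $v_i$ and $w_i$ be the states of height $i$ on the paths from $v_s$ and $w_{s'}$, respectively, and let $b_i=2^{s'_i}/4$. We construct $z_{n-1},\ldots,z_0$ such that the numbers $d_i=D(v_i,z_i)$ and $e_i=E(w_i,z_i)$ satisfy $d_i\le\delta$ and $e_i>0$. For $i=n$ this holds by~\eqref{eq: key}, which even gives $e_n\ge4\beta_j\ge\kappa/2$. Given $z_i$ with $i\ge1$, Lemma~\ref{lem: match} yields a transition $\tr{a_i,z_{i-1}}$ of $z_i$ with
\begin{equation}\label{eq: stepL}
|a_i-(1-s_i\rho)/4|+d_{i-1}\le d_i.
\end{equation}
Its answer under $\Pi$ is the only transition of $w_i$, so
\begin{equation}\label{eq: stepP1}
e_ia_i\le b_ie_{i-1}.
\end{equation}
Hence $d_{i-1}\le\delta$ and $e_{i-1}>0$. By~\eqref{eq: support}, each $z_i$ has height~$i$. For $i\ge1$, we also have $p(z_i)>0$ and $q(z_i)\le\frac23+\delta<1$. Thus $z_1,\ldots,z_n$ are distinct hybrid states, and $\mMp$ has at least $K+n$ states.

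\emph{Step 4: the case of equality.} Suppose that $\mMp$ has exactly $K+n$ states. Then it has exactly one state of height $0$ and exactly one hybrid state of each height $1,\ldots,n$. So the states $z_i$ and the degrees $a_i$ do not depend on~$j$. Put $\xi_i=4a_i-1>-1$. Summing~\eqref{eq: stepL} gives
\begin{equation}\label{eq: sumL}
d_n\ge\frac14\sum_{i=1}^n|\xi_i+s_i\rho|\ge F_s(\xi).
\end{equation}

We show by downward induction on $i\ge1$ that $e_i\ge\kappa/2$ and
\begin{equation}\label{eq: stepP2}
e_ib_i\le a_ie_{i-1}.
\end{equation}
Assume $e_i\ge\kappa/2$. Under~$\Pi$, the transition of $w_i$ has an answer $\tr{a,z}$ at $z_i$, so $e_ib_i\le a\,E(w_{i-1},z)$. Hence $z$ has height $i-1$, and $a\ge\kappa/16>\delta$. If $i=1$, then $z=z_0$. If $i>1$, then $p(z)>0$ by~\eqref{eq: support}. Moreover, under $\Luk$ the transition $\tr{a,z}$ is answered by the only transition of $v_i$, so
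\[ 0<a-\delta\le(1-s_i\rho)/4-D(v_{i-1},z). \]
This gives $D(v_{i-1},z)<\frac13$, and hence $q(z)<1$. So $z$ is hybrid, and again $z=z_{i-1}$. Therefore $a=a_i$, which proves~\eqref{eq: stepP2}. From \eqref{eq: stepP1} and~\eqref{eq: stepP2} we get $e_{i-1}\ge e_i\ge\kappa/2$, and the induction continues.

The same two inequalities give $e_i\le e_{i-1}(a_i/b_i)^{s'_i}=e_{i-1}(1+\xi_i)^{s'_i}/2$. Thus $e_n\le\kappa P_{s'}(\xi)$. Substituting this and~\eqref{eq: sumL} into~\eqref{eq: key} yields~\eqref{eq: mixed2}. Since $j$ was arbitrary, $\xi$ solves the mixed system.
\myend
\end{proof}

\subsection{Completeness and irrational truth values}

\begin{theorem}\label{thm: ER}
Let $\mT$ be $\{\Pi,\Luk\}$ or $\{\God,\Pi,\Luk\}$. Then $\Min(\mT)$ is $\ER$-complete. It is $\ER$-hard already for acyclic models.
\end{theorem}

\begin{proof}
For membership, we may assume $k<|\Delta^\mM|$. Since unreachable states can be added freely, it suffices to look for a reduction with exactly $k$ states. Introduce real variables for its values and, for each t-norm in $\mT$, for the values of a fuzzy bisimulation that equals $1$ at the roots. Conditions \eqref{eq: B1}--\eqref{eq: B3}, with the quantifiers over states written as disjunctions, form a quantifier-free formula of polynomial size over the ordered field of reals.

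For hardness, apply Lemma~\ref{lem: mixed} to a bounded system. The rational points it provides form an admissible tuple~$\Xi$, and $\mM(\Xi)$ is an acyclic rational model computable in polynomial time. Put $k=K+n$. If the bounded system is solvable, then the mixed system has a small solution~$\xi$. By Lemma~\ref{lem: upper}, $\mM(\xi,\ldots,\xi)$ is then a $\mT$-reduction with $k$ states. Conversely, if there is a $\mT$-reduction with at most $k$ states, then the bounded system is solvable by Lemmas~\ref{lem: lower} and~\ref{lem: mixed}(b).
\myend
\end{proof}

\begin{corollary}\label{cor: irrational}
Let $\mT$ be $\{\Pi,\Luk\}$ or $\{\God,\Pi,\Luk\}$, and let $\theta$ be a real algebraic number. There are an acyclic rational model $\mM$ and a rational $\varepsilon>0$ such that every minimal $\mT$-reduction of $\mM$ has a transition of degree $(1+\varepsilon\theta)/4$.
\end{corollary}

\begin{proof}
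Give $t_1$ a range that contains $\theta$ and no other root of its minimal polynomial~$f$. Evaluate $f(t_1)$ by additions and multiplications. Use one-point ranges for the coefficients, sufficiently wide ranges for the intermediate results, and the range $[0,0]$ for the final result. This bounded system is solvable, and all its solutions have $t_1=\theta$. Let $\mM$ be the model constructed from it in the preceding proof. The minimal $\mT$-reductions of $\mM$ have exactly $K+n$ states, and the assertion follows from Lemmas~\ref{lem: lower} and~\ref{lem: mixed}(b).
\myend
\end{proof}

%===============================================================================
\section{Minimizing fuzzy Kripke models under all continuous t-norms}\label{sec: all}

\subsection{Upper bounds}

We describe bisimulations by a quantitative game, as is customary for weighted transition systems (see, e.g.,~\cite{FTL}). In an \emph{energy game}, two players move along the weighted edges of a finite graph, and one of them has to keep the sum of an initial credit and the accumulated weight non-negative. For integer weights in binary and a given initial credit, deciding the winner is in $\mathrm{NP}\cap\mathrm{coNP}$~\cite{BFLMS}.

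\begin{lemma}\label{lem: coNP}
Deciding whether two rational models are $\otimes$-equivalent for all $\otimes\in\mC$ is in coNP.
\end{lemma}

\begin{proof}
It suffices to consider strict t-norms. Indeed, let strict t-norms $\otimes_i$ converge uniformly to~$\otimes$, and let $Z_i$ be a fuzzy bisimulation under $\otimes_i$ that equals $1$ at the roots. A subsequence of the $Z_i$ converges. Conditions \eqref{eq: B1}--\eqref{eq: B3} are finite conjunctions and disjunctions of non-strict inequalities, so the limit satisfies them under~$\otimes$.

Let $a\otimes b=g^{-1}(g(a)+g(b))$. Consider the following energy game. At a pair $(x,x')$ of states of the two models, Spoiler has two options.
\begin{itemize}
\item He picks a transition of one state, of degree $a$. Duplicator must pick a transition of the other state, of some degree $a'$, and loses if there is none. Her move has weight $g(a)-g(a')$ and leads to the pair of targets.
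\item He picks $r\in\{p,q\}$ and ends the play. This move has weight $0$ if $r(x)=r(x')$, and weight $-|g(r(x))-g(r(x'))|$ otherwise.
\end{itemize}
Duplicator has to keep the energy non-negative. Ended plays can be represented by loops of weight~$0$, and immediate losses, including moves of weight $-\infty$, by negative loops.

Put $W=g\circ Z$. Conditions \eqref{eq: B1}--\eqref{eq: B3} say the following about each pair with $W(x,x')<\infty$. Each ending move has weight at least $-W(x,x')$, and each transition has an answer with $W(x,x')+g(a)-g(a')\ge W(y,y')$. If the models are $\otimes$-equivalent, these answers form a positional strategy with which Duplicator wins from the roots with credit~$0$. Conversely, let $W(x,x')$ be the infimum of the non-negative credits with which she wins from $(x,x')$. Since there are finitely many answers, $W$ satisfies the conditions just stated. Hence the models are $\otimes$-equivalent iff she wins from the roots with credit~$0$, and in that case she wins positionally.

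Let $a_1<\cdots<a_l$ be the values in $(0,1)$ that occur in the models. The game depends only on $\lambda=(g(a_1),\ldots,g(a_l))$, and every vector with $\lambda_1>\cdots>\lambda_l>0$ arises from a strict t-norm. Let $N$ be the number of positions. A positional strategy wins iff it avoids the immediate losses and gives non-negative weight to all simple paths from the start and all reachable simple cycles. The winner therefore depends only on the signs of $f(\lambda)$, where $f$ ranges over the linear forms with integer coefficients in $[-N,N]$.

For each such $f$, impose $f\ge1$, $f=0$ or $f\le-1$, according to the sign of $f(\lambda)$. A multiple of $\lambda$ satisfies this system. A solvable rational linear system has a rational solution whose size is polynomial in the number of variables and the size of a single inequality~\cite[Chapter~10]{Schrijver}. So there is an integer vector $\lambda^*$ of polynomial size with the same signs. It is positive and strictly decreasing, and its game has the same winner. Non-equivalence is thus certified by such a vector together with a certificate that Spoiler wins its game.
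\myend
\end{proof}

\begin{lemma}\label{lem: rational}
Every rational model $\mM$ has a minimal $\mC$-reduction that is rational and has size polynomial in the size of~$\mM$.
\end{lemma}

\begin{proof}
Let $\mMp$ be a minimal $\mC$-reduction. It has polynomially many values. Choose an increasing homeomorphism $h$ of $[0,1]$ that fixes the values of $\mM$ and spaces the other values of $\mMp$ evenly in the gaps between $0$, $1$ and the values of~$\mM$. Then $h(\mMp)$ is rational and has polynomial size. For $\otimes\in\mC$, the map $h$ is an isomorphism from the t-norm $a\otimes'b=h^{-1}(h(a)\otimes h(b))$ to~$\otimes$. Since $\mM$ and $\mMp$ are $\otimes'$-equivalent, $h(\mM)=\mM$ and $h(\mMp)$ are $\otimes$-equivalent.
\myend
\end{proof}

\subsection{Lower bounds}

Call $\mT\subseteq\mC$ \emph{rich} if, for some $\varepsilon_0>0$, it contains every strict t-norm at uniform distance less than $\varepsilon_0$ from~$\Pi$. We return to the switches of Section~\ref{sec: two}.

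Let $H$ be a graph with a finite non-empty vertex set~$J$. Choose distinct rationals $b_j\in(\frac12,1)$ of polynomial size, and put $c_j=1/(4b_j)\in(\frac14,\frac12)$. We make each $j\in J$ a switch. The state $\off_j$ has the transition $\tr{b_k,\leaf(c_k)}$ for each neighbor $k$ of~$j$, and the extra transition is $\tr{c_j,\leaf(b_j)}$. Thus $j$ is invisible iff some neighbor $k$ satisfies
\begin{equation}\label{eq: hide}
c_j\le b_k\otimes(b_j\Rightarrow c_k).
\end{equation}

\begin{lemma}\label{lem: indep}
For every $\otimes\in\mC$, the set $V(\otimes)$ is independent in~$H$. If $\mT$ is rich, then every maximal independent set of $H$ is $V(\otimes)$ for some strict $\otimes\in\mT$.
\end{lemma}

\begin{proof}
Let $j$ and $k$ be adjacent, and assume by symmetry that $(b_k\Rightarrow c_j)\le(b_j\Rightarrow c_k)$. Since $c_j=b_k\otimes(b_k\Rightarrow c_j)$, inequality~\eqref{eq: hide} holds and $j$ is invisible.

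Let $I$ be a maximal independent set, and let $\varepsilon>0$ be small. Let $h$ be the piecewise linear homeomorphism of $[0,1]$ that sends $c_j$ to $(1+\varepsilon)c_j$ for $j\in I$ and fixes the other $c_j$ and all the~$b_j$. The strict t-norm $h^{-1}(h(a)h(b))$ tends uniformly to $\Pi$ as $\varepsilon\to0$. For this t-norm, \eqref{eq: hide} reads $h(b_j)h(c_j)\le h(b_k)h(c_k)$. If $j\in I$ and $k$ is a neighbor of $j$, the two sides are $(1+\varepsilon)/4$ and $1/4$, so the inequality fails. Thus $I\subseteq V(\otimes)$, and equality follows from maximality.
\myend
\end{proof}

The \emph{traces} of a family $S$ of subsets of $J$ on a set $I$ are the sets $X\cap I$ for $X\in S$. Two families are \emph{$H$-equivalent} if they have the same traces on every maximal independent set of~$H$, and hence on every independent set. Let $\mu_H(S)$ be the least size of a family that is $H$-equivalent to~$S$. Let $\mM_S$ be the model generated by the states $[X]$ for $X\in S$.

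\begin{lemma}\label{lem: families}
Let $\mT$ be rich. Then $\mM_{S'}$ is a $\mT$-reduction of $\mM_S$ iff $S$ and $S'$ are $H$-equivalent. Moreover, a minimal $\mT$-reduction of $\mM_S$ has $1+|B_J|+\mu_H(S)$ states.
\end{lemma}

\begin{proof}
The first assertion follows from~\eqref{eq: sets} and Lemma~\ref{lem: indep}, and it gives the upper bound in the second. Let $\mMp$ be any $\mT$-reduction of~$\mM_S$. Let $Q$ be the set of $1$-successors of its root that have the label of set states. Every vertex lies in a maximal independent set, so Lemma~\ref{lem: base} applies. It remains to show that $|Q|\ge\mu_H(S)$.

For $z\in Q$, let $X(z)$ consist of those $j$ for which some $1$-successor of $z$ has the label of $j$ and has a transition $\tr{c_j,y}$ with $p(y)=b_j$. This definition does not refer to a t-norm. Let $I=V(\otimes)$ be a maximal independent set, with $\otimes\in\mT$ strict, and suppose that $z\equiv_\otimes[X]$. We claim that $X(z)\cap I=X\cap I$.

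If $j\in X\cap I$, then $j\in X(z)$ by Lemma~\ref{lem: local}(c,d). Let $j\in I\setminus X$. Every $1$-successor of $z$ with the label of $j$ is equivalent to $\off_j$. A transition $\tr{c_j,y}$ of such a state with $p(y)=b_j$ would therefore satisfy $c_j\le b_k\otimes E_\otimes(y,\leaf(c_k))\le b_k\otimes(b_j\Rightarrow c_k)$ for a neighbor~$k$ of~$j$. This contradicts the visibility of $j$, and the claim follows.

By Lemma~\ref{lem: local}(c), the set $Q$ and the states $[X]$ with $X\in S$ represent the same $\equiv_\otimes$-classes. So $\{X(z)\mid z\in Q\}$ and $S$ have the same traces on~$I$. As $I$ was arbitrary, they are $H$-equivalent.
\myend
\end{proof}

\begin{lemma}\label{lem: comb}
Given $H$ and families $S$ and $S'$, it is coNP-hard to decide whether they are $H$-equivalent. Given $H$, $S$ and $k$, it is $\Sigma_2^p$-hard to decide whether $\mu_H(S)\le k$.
\end{lemma}

\begin{proof}
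Let $\psi$ be a set of clauses, and let $u_1,\ldots,u_r$ be some of its variables. A \emph{choice} is a tuple $\chi=(\ell_1,\ldots,\ell_r)$ with $\ell_i\in\{u_i,\neg u_i\}$. It is \emph{refuting} if every assignment falsifies a clause or some~$\ell_i$. Deciding whether a refuting choice exists is $\Sigma_2^p$-complete~\cite{Stockmeyer}. We may assume that each clause has at least two literals and that $\psi$ contains the clauses $\{u_i,\neg u_i\}$. We identify an assignment $\alpha$ with the set of its true literals.

Let $J$ consist of all literals and the fresh elements of
\[ W=\{\mathsf w_1,\ldots,\mathsf w_r\},\quad Z=\{\mathsf z_1,\mathsf z_2\},\quad A=\{\mathsf t\}\cup\{\mathsf c_C\mid C\in\psi\},\quad N=\{\mathsf n_0\}\cup\{\mathsf n_{u_i},\mathsf n_{\neg u_i}\mid i\le r\}. \]
Two elements are adjacent in $H$ iff none of the sets
\begin{equation}\label{eq: cells}
Z\cup W,\qquad W\cup A\cup\alpha,\qquad N\cup\alpha\qquad(\alpha\text{ an assignment})
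\end{equation}
contains both. An independent set that meets $Z$ lies in the first of these sets. One that meets $N$ lies in a set of the third kind, and any other lies in a set of the second kind. So \eqref{eq: cells} lists the maximal independent sets. The graph $H$ is computable in polynomial time.

Put $Y(u_i)=\{\mathsf w_i,\mathsf t,u_i\}$ and $Y(\neg u_i)=\{\mathsf w_i,\neg u_i\}$. For a choice $\chi$, let $S_\chi$ consist of $\{\mathsf n_0\}$, the sets $C\cup\{\mathsf c_C\}$ for $C\in\psi$, and, for each $i\le r$, the three sets
\[ Y(u_i)\cup\{\mathsf n_{u_i},\mathsf z_1\},\qquad Y(\neg u_i)\cup\{\mathsf n_{\neg u_i}\},\qquad Y(\ell_i)\cup\{\mathsf z_2\}. \]
This family has $k=1+|\psi|+3r$ members. On sets of the first two kinds in~\eqref{eq: cells}, its traces do not depend on $\chi$ and include~$\emptyset$. On $N\cup\alpha$, the trace of $Y(\ell_i)\cup\{\mathsf z_2\}$ is either $\emptyset$ or the trace of the set belonging to the clause $\{u_i,\neg u_i\}$. Hence all the families $S_\chi\cup\{\emptyset\}$ are $H$-equivalent. Let $S$ be one of them. Then $S_\chi$ is $H$-equivalent to $S$ iff it has the empty trace on every $N\cup\alpha$, that is, iff $\chi$ is refuting. For $r=0$ this says that $\psi$ is unsatisfiable, which proves the first assertion. In general, a refuting choice gives $\mu_H(S)\le k$.

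Conversely, let $S'$ be $H$-equivalent to $S$, with $|S'|\le k$. Call the elements $\mathsf w_i$ and $\mathsf c_C$ \emph{markers}. The traces on $W\cup A\cup\alpha$ show that each member of $S'$ has at most one marker, that each $\mathsf c_C$ occurs, and that some member $X_0$ has no marker. The traces on $Z\cup W$ show that each $\mathsf w_i$ occurs in at least three members. This accounts for $k$ members, so all these counts are exact.

Every literal belongs to some assignment. The traces on the sets $W\cup A\cup\alpha$ therefore determine the literals in each member. The member with $\mathsf c_C$ has exactly the literals of~$C$, and $X_0$ has none. A member with $\mathsf w_i$ has the single literal $u_i$ if it contains $\mathsf t$, and the single literal $\neg u_i$ otherwise.

In the same way, the traces on the sets $N\cup\alpha$ show that some member contains $\mathsf n_0$ and has no literal. This member is~$X_0$. For $\ell\in\{u_i,\neg u_i\}$, some member contains $\mathsf n_\ell$ and has the single literal~$\ell$. As clauses have at least two literals, that member contains~$\mathsf w_i$. So at least two of the three members with $\mathsf w_i$ meet~$N$. Let $\ell_i$ be the literal of the third. For every $\alpha$, some member of $S'$ has the empty trace on $N\cup\alpha$, because $\emptyset\in S$. It must be the member of a clause or one of these third members. Hence $\alpha$ falsifies a clause or some $\ell_i$, and $(\ell_1,\ldots,\ell_r)$ is refuting.
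\myend
\end{proof}

\begin{theorem}\label{thm: Sigma2}
Deciding whether two rational models are equivalent under all continuous t-norms is coNP-complete, and $\Min(\mC)$ is $\Sigma_2^p$-complete. Both hardness results hold for acyclic models, and with $\mC$ replaced by any rich class.
\end{theorem}

\begin{proof}
The hardness results follow from Lemmas~\ref{lem: families} and~\ref{lem: comb}, since $\mM_S$ is acyclic and computable from $H$ and $S$ in polynomial time. Equivalence is in coNP by Lemma~\ref{lem: coNP}. To decide $\Min(\mC)$, guess a rational model of polynomial size with at most $k$ states and check its equivalence with the input in coNP. This is correct by Lemma~\ref{lem: rational}.
\myend
\end{proof}

%===============================================================================
\section{Discussion and conclusions}\label{sec: conc}

We have studied reductions of finite fuzzy Kripke models that preserve local assertions under several continuous t-norms. Under the product or the {\L}ukasiewicz t-norm alone, a minimal reduction is found by the greedy procedure of~\cite{Source}. Adding any second continuous t-norm makes the problem NP-hard. Combining these two makes it $\ER$-complete, and admitting all continuous t-norms makes it $\Sigma_2^p$-complete.

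The two completeness results have different causes. The product and {\L}ukasiewicz t-norms together impose both multiplicative and additive conditions on the same truth values, so an exact minimizer has to output algebraic numbers of unbounded degree. Under all continuous t-norms, only the order of the values matters, and the difficulty is combinatorial.

Our lower bounds use a fixed signature, while the membership proofs do not depend on the number of actions and propositions. We have not treated global assertions, converse modalities, nominals, the universal program, or t-norms that are merely left-continuous. We have also not determined the exact complexity for other natural classes, such as $\{\God,\Pi\}$, $\{\God,\Luk\}$, or the one-parameter family of Frank t-norms, for which Theorem~\ref{thm: NP} gives NP-hardness.

%===============================================================================
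\end{document}
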